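# Optimal convergence rates for Batch Normalization: Global minima and constant stepsizes in learning halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohler et al. (2019) showed that a variant of batch-normalized Gradient Descent, with adaptive stepsizes and an inner bisection, finds an $\epsilon$-critical point of the Gaussian halfspace risk with $O(\kappa\log^2(1/\epsilon))$ gradient evaluations. Here $\kappa$ is the condition number of the inputs. We strengthen this result in two ways. First, for every Lipschitz loss, separating length from direction yields an $\epsilon$-*global* minimizer with $O(\sqrt\kappa\log(1/\epsilon)+\log^2(1/\epsilon))$ queries, and deterministic methods need both terms. Second, for monotone losses, unmodified Batch Normalization with constant stepsizes converges exponentially to the best halfspace, on a class of distributions that includes heavy-tailed ones. With the sigmoid loss and generic Gaussian data, it reaches excess classification error $\epsilon$ in $O(\log(1/\epsilon))$ steps. Gradient Descent and Weight Normalization need $\Omega(1/\epsilon)$ steps to stay below that level, for all constant stepsizes.

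## 1 INTRODUCTION

Batch Normalization (BN) (Ioffe and Szegedy, 2015) gives each weight vector separate parameters for its length and its direction. Kohler et al. (2019) studied the effect of this split on the problem of learning halfspaces,

$$\min_{\tilde w\in\mathbb R^d}\ f(\tilde w):=\mathbb E\,\varphi(z^\top\tilde w),\qquad z=-yx,\quad y\in\{\pm1\}. \tag{1}$$

Their main result (Theorem 2) concerns Gaussian $z$ and a smooth, possibly non-convex loss $\varphi$ with bounded derivative. Their method, GDNP, reaches an $\epsilon$-critical point after $O(\kappa\log(1/\epsilon))$ directional steps, each followed by $O(\log(1/\epsilon))$ bisection steps on the length.

Several questions remain. A critical point may have a poor objective value. The method differs from BN as it is normally run. No lower bound shows that Gradient Descent (GD) is slower on this problem. Finally, the case of Weight Normalization (WN) (Salimans and Kingma, 2016) was left open.

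### 1.1 Related work

**Convergence with normalization.** Cai et al. (2019) prove linear convergence of constant-stepsize BN on least squares. Arora et al. (2019) treat general scale-invariant objectives and obtain sublinear rates to stationarity. Cao et al. (2023) show that BN drives logistic regression towards a uniform margin on samples that admit one, and Gao et al. (2026) study instabilities for the square and logistic losses. None of these results gives a linear rate for (1) with a general non-convex loss.

**Alignment with least squares.** Under Gaussian or linear-conditional-mean designs, minimizers of convex risks are proportional to the least squares solution (Brillinger, 1982; Li and Duan, 1989). Erdogdu et al. (2016) accordingly solve least squares first and then search for a scale. Algorithm 1 below has their two-stage form. We add global optimality for arbitrary losses, a global search for the scale, and matching lower bounds.

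**Optimization on spheres.** Wang et al. (2026) prove linear convergence of Riemannian Gradient Descent for many losses, including halfspace losses under standard Gaussian inputs. They fix the length and use diminishing stepsizes. In Section 4 the stepsizes are constant and the length is trained, and may diverge.

### 1.2 Contribution and organization

We address the following question.

> *How fast can problem (1) be solved globally, and does ordinary Batch Normalization have a provable advantage on it?*

Section 3 determines the optimal dependence on $\kappa$ and $\epsilon$, both for global minimization and for finding critical points. Section 4 proves an exponential rate for ordinary BN and separates it from GD and WN. Table 1 summarizes the results. All proofs are in the appendix.

| Method | Data | Loss | Guarantee | Complexity |
|---|---|---|---|---|
| GDNP (Kohler et al.) | Gaussian | smooth | critical point | $O(\kappa\log^2\frac1\epsilon)$ |
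| Theorems 1(b), 2 | Assumption 2 | smooth | critical point | $\Theta(\sqrt\kappa\log\frac1\epsilon)$ |
| Theorems 1(a), 2 | Gaussian | Lipschitz | global minimum | $\Theta(\sqrt\kappa\log\frac1\epsilon+\log^2\frac1\epsilon)$ |
| Plain BN (Theorem 3) | Assumption 3 | monotone | best halfspace | $O(\kappa^2\log\frac1\epsilon)$ |
| Plain GD, WN (Theorem 4) | Gaussian | sigmoid | best halfspace | $\Omega(1/\epsilon)$ |

*Table 1: Dependence on $\kappa$ and $\epsilon$, with the other parameters fixed.*

## 2 BACKGROUND

### 2.1 Assumptions on data distribution

Let $d\ge2$, $u=\mathbb Ez\ne0$ and $S=\mathbb Ezz^\top$, with $\mu I\preceq S\preceq LI$, $\mu>0$ and $\kappa=L/\mu$. Write $\|w\|_S^2=w^\top Sw$ and

$$A=\|u\|_{S^{-1}}\le1,\qquad w_*=-S^{-1}u/A,\qquad \bar w=w/\|w\|_S,\qquad a(w)=w_*^\top S\bar w .$$

Thus $w_*$ is the normalized least squares direction, and $a(w)$ is the cosine of the $S$-angle to it. The variable $z^\top\bar w$ has mean $-Aa(w)$ and second moment $1$. Throughout, $\varphi$ is $\Phi$-Lipschitz, so $f$ is $\Phi$-Lipschitz in $\|\cdot\|_S$. We write $\xi$ for a standard normal variable and $\gamma$ for its density.

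Each result uses one of three assumptions.

**Assumption 1** [Normality]. The vector $z$ is Gaussian with covariance $\Sigma=S-uu^\top\succ0$, so $A<1$. We let $\nu$ be any upper bound on $(1-A^2)^{-1/2}$.

**Assumption 2** [Linear conditional mean]. $\mathbb E[z\mid z^\top w_*]=(z^\top w_*)\,Sw_*$.

**Assumption 3** [Ordered margins]. We have $\Pr(z^\top\bar w\le s)=P(a(w),s)$, where $P\in C^2([-1,1]\times\mathbb R)$, $P_s>0$, and

$$|P_a|+|sP_s|+|P_{aa}|+|sP_{as}|+|s^2P_{ss}|\le C_0/(1+s^2).$$

Moreover, $Q:=P_a-K(a)\,sP_s$ is everywhere positive for some continuous function $K$.

Subscripts denote partial derivatives. The last condition says that turning towards $w_*$, combined with a suitable rescaling, improves the margin in the stochastic order.

**Proposition 1.** *Assumptions 2 and 3 hold in each of the following cases.*

1. *$z$ is non-degenerate Gaussian, or non-degenerate multivariate Student with more than two degrees of freedom.*
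2. *$x\sim N(0,S)$ and $\mathbb E[y\mid x]=\ell(x^\top\beta)$, where $\|\beta\|_S=1$ and $\ell$ is odd and $C^3$, with $\ell'>0$ and bounded derivatives. This covers logistic and probit labels.*

### 2.2 Normalization as a reparameterization

BN sets $\tilde w=g\bar w$, and WN sets $\tilde w=gw/\|w\|$. Unless stated otherwise, $f(w,g)$ means $f(g\bar w)$. Under Assumption 3 we can write $f(w,g)=G(a(w),g)$. For $g>0$ the chain rule gives

$$\nabla_wf(w,g)=G_a\nabla a(w),\qquad \nabla a(w)=S(w_*-a\bar w)/\|w\|_S, \tag{2}$$

$$\nabla f(g\bar w)=G_g\,S\bar w+\frac{G_a}{g}S(w_*-a\bar w),\qquad \|\nabla f(g\bar w)\|_{S^{-1}}^2=G_g^2+\frac{G_a^2}{g^2}(1-a^2). \tag{3}$$

The excess classification error is $\mathcal E(\tilde w)=\Pr(z^\top\tilde w\ge0)-\Pr(z^\top w_*\ge0)$. Since $P_a(a,0)=Q(a,0)$ is continuous and positive, for $\tilde w\neq0$ we have

$$\mathcal E(\tilde w)=P(1,0)-P(a(\tilde w),0)\asymp 1-a(\tilde w). \tag{4}$$

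In particular, $w_*$ defines the best halfspace through the origin.

## 3 ARBITRARY LOSSES

### 3.1 Global characterization of the objective

Lemma 1 of Kohler et al. states that all critical points lie on the line through $w_*$. This needs a non-degeneracy condition. For

$$\varphi(r)=6+e^{1/2}\sin r-\tfrac12e^2\sin2r,$$

every $\tilde w\perp u$ with $\|\tilde w\|_S=1$ is critical (Appendix A.1). The following statement about the optimal value holds for every Lipschitz loss.

**Lemma 1.** *Under Assumption 1, for all $R>0$,*

$$\min_{|g|\le\nu R}f(gw_*)\le\min_{\|\tilde w\|_S\le R}f(\tilde w).$$

*In particular, $\inf f=\inf_g f(gw_*)$.*

The reason is that $f$, as a function of the mean and variance of $z^\top\tilde w$, solves the heat equation. The line through $w_*$ forms the boundary of its domain, so the maximum principle applies.

The restriction of $f$ to this line may still have many local minima. However, it is analytic in $\log|g|$, and this makes a global search cheap. Put $\Lambda=\log(\Phi\nu R/\epsilon)$ and assume $\Lambda\ge1$.

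**Lemma 2.** *Under Assumption 1, for any $w\neq0$, one can use $O(\Lambda^2+\nu\Lambda^{3/2})$ values of $f$ to construct a function $\hat\psi$, piecewise polynomial in $\log|g|$, such that $|\hat\psi(g)-f(g\bar w)|\le\epsilon/4$ for all $|g|\le\nu R$.*

### 3.2 Optimization in normalized parameterization

A method knows $u$ and the problem constants. A *query* at $v$ returns $f(v)$, $Sv$, and $\nabla f(v)$ where it exists. GDNP already uses $u$ and products with $S$. We work in exact arithmetic.

**Algorithm 1.**

1. Run $T$ conjugate gradient steps on $Sw=-u$, starting from $0$. Let $w$ be the result.
2. Choose the length $g$ by one of two rules:
   - *global rule:* minimize $\hat\psi$ from Lemma 2, piece by piece;
   - *local rule:* bisect on $\partial_gf(w,\cdot)$.
3. Return $\hat w=g\bar w$.

Conjugate gradient iterates satisfy $w_t^\top(u+Sw_t)=0$. For $t\ge1$ their residual $-u-Sw_t$ therefore equals $A\|w_t\|_S\nabla a(w_t)$. By (2), step 1 moves along the BN gradient direction, with momentum.

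### 3.3 Convergence result

**Theorem 1** [Upper bounds].

*(a) Under Assumption 1, for every $\Phi$-Lipschitz loss, Algorithm 1 with the global rule and $T=\lceil\sqrt\kappa(\Lambda+3)/2\rceil$ returns $\hat w$ with*

$$f(\hat w)\le\min_{\|\tilde w\|_S\le R}f(\tilde w)+\epsilon$$

*after $O(\sqrt\kappa\,\Lambda+\Lambda^2+\nu\Lambda^{3/2})$ queries.*

*(b) Let Assumption 2 hold, let $\varphi\in C^1$, and let $\nabla f$ be $\zeta$-Lipschitz from $\|\cdot\|_S$ to $\|\cdot\|_{S^{-1}}$. As in GDNP, suppose the bisection is given an interval in $[-R,R]$ on which $\partial_gf$ changes sign. Then the local rule achieves $\|\nabla f(\hat w)\|_{S^{-1}}\le\epsilon$ with $O(\sqrt\kappa\log(2+\zeta R/\epsilon))$ queries in total.*

The implied constants are absolute. Part (a) needs no smoothness, convexity or monotonicity of the loss, and no bracketing interval. Its output has $S$-norm at most $\nu R$. Part (b) combines standard tools and is included for direct comparison with GDNP.

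**Theorem 2** [Lower bounds]. *Let $\kappa\ge4$ and let $\epsilon$ be smaller than an absolute constant. Consider Gaussian instances of arbitrary dimension with $A=1/2$ and a non-negative, $1$-Lipschitz, $C^\infty$ loss. Every deterministic method that achieves the guarantee of Theorem 1(a) with $R=1$ needs*

$$\Omega\big(\sqrt\kappa\log(1/\epsilon)+\log^2(1/\epsilon)\big)$$

*queries in the worst case. The guarantee of Theorem 1(b) needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ queries, even when $\zeta$ and $R$ are absolute constants.*

## 4 CONSTANT STEPSIZES

We now consider ordinary BN, which takes one simultaneous gradient step in both parameters:

$$w_{t+1}=w_t-\eta\nabla_wf(w_t,g_t),\qquad g_{t+1}=g_t-\eta_g\,\partial_gf(w_t,g_t). \tag{5}$$

In this section $\varphi$ is also non-negative and non-decreasing. Examples are the logistic, hinge, sigmoid and ramp losses.

### 4.1 Global characterization of the objective

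By (2), a small directional step turns towards $w_*$ when $G_a<0$. GDNP divides by this coefficient and so cancels both its size and its sign. The iteration (5) cannot do that. We use the following dichotomy in its place.

**Lemma 3.** *Let Assumption 3 hold and let $\delta>0$. There is $c_0>0$, depending only on $P,\varphi,\delta$, such that*

$$\max\{-G_a,\ |G_g|\}\ge c_0\quad\text{on}\quad\Omega_\delta=\{(a,g):g>0,\ G(a,g)\le\varphi(0)-\delta\}.$$

Each sufficiently small step therefore either contracts the angle or lowers the risk by a fixed amount. The second event can occur only finitely often.

### 4.2 Convergence result

Write $a_t=a(w_t)$, $\tilde w_t=g_t\bar w_t$ and $\Theta_t=(1-a_t)/(1+a_t)$.

**Theorem 3** [Convergence of plain BN]. *Let Assumption 3 hold and let $\delta>0$. There are $\bar\eta,c,C>0$, depending only on $P,\varphi,\delta$, with the following property. Suppose that $g_0>0$, $a_0>-1$ and $f(\tilde w_0)\le\varphi(0)-\delta$. Let $0<\eta_g\le\bar\eta$ and $0<\eta\le\bar\eta\|w_0\|^2/\kappa$. Then the iterates (5) satisfy*

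$$\mathcal E(\tilde w_t)\le C\,\Theta_t,\qquad \Theta_t\le2^{C/\eta_g}\,\Theta_0\exp\Big(-\frac{c\,\eta\,t}{\kappa\|w_0\|^2}\Big).$$

*If $\eta$ is replaced by $\bar\eta\|w_t\|_S^2/L$, the exponent becomes $-ct/\kappa$. If $\varphi$ is convex, $\|\nabla f(\tilde w_t)\|$ also decays geometrically.*

The main condition on the start is that it beats the zero predictor, and the constants depend on the gap $\delta$. If $\varphi'(0)>0$, any $w_0$ with $u^\top w_0\neq0$ qualifies, after a possible change of sign and with $g_0$ small. The theorem does not require $f$ to have a critical point.

### 4.3 Comparison with Gradient Descent and Weight Normalization

Let $\tilde w=\lambda w$. The directional gradients of BN and WN are, respectively,

$$\lambda\Big(I-\frac{Sww^\top}{\|w\|_S^2}\Big)\nabla f(\tilde w)\qquad\text{and}\qquad\lambda\Big(I-\frac{ww^\top}{\|w\|^2}\Big)\nabla f(\tilde w).$$

They coincide when $w^\top\nabla f(\tilde w)=0$. So if every directional step follows an exact length search, WN reproduces the iterates of BN and shares their rate. Under plain gradient steps the two methods behave very differently.

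**Theorem 4** [Separation]. *Let Assumption 1 hold, let $\varphi(r)=1/(1+e^{-r})$, and suppose that $u$ is not an eigenvector of $S$. Run GD on $\tilde w$, or the WN analogue of (5), from any start and with any positive constant stepsizes. Then there is $c>0$, independent of $T$, such that*

$$\sup_{t\ge T}\mathcal E(\tilde w_t)\ge c/T\qquad\text{for all }T\ge1.$$

*On the same problem, Theorem 3 applies to BN whenever $g_0>0$ and $a_0>0$.*

GDNP does not cover this example. Appendix C shows that $\partial_gf(w,\cdot)$ has no root when $u^\top w\ne0$, so the bisection cannot start. Note also that the separation concerns the classification error. We do not claim an exponential rate for the sigmoid risk itself.

## 5 CONCLUSION

For Gaussian halfspace learning, splitting length from direction solves the global problem for every Lipschitz loss, with optimal dependence on $\kappa$ and $\epsilon$. For monotone losses, ordinary BN already finds the best direction exponentially fast. Theorem 4 shows that the choice of the $S$-norm matters for this. All results concern population objectives. Mini-batch statistics and lower bounds for randomized methods are not treated here.

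# Appendix

## A ANALYSIS FOR ARBITRARY LOSSES

### A.1 Global characterization (Lemma 1)

We use the classical argument for the parabolic maximum principle. The function $F(m,b)=\mathbb E\varphi(m+\sqrt b\,\xi)$ is continuous for $b\ge0$. For $b>0$ it is smooth and satisfies $F_b=\frac12F_{mm}$.

We have $f(\tilde w)=F(m,b)$ with $m=u^\top\tilde w$ and $b=\|\tilde w\|_S^2-m^2$. Since $m^2\le A^2\|\tilde w\|_S^2$, the ball $\|\tilde w\|_S\le R$ maps into the compact set

$$D=\{(m,b):0\le b\le R^2,\ (1-A^2)m^2\le A^2b\}.$$

Fix $\varepsilon>0$ and take a minimizer of $F+\varepsilon b$ on $D$. Suppose that $(1-A^2)m^2<A^2b$ there. Then $b>0$, and within $D$ we can move $m$ both ways and decrease $b$. Hence $F_{mm}\ge0$ and $F_b+\varepsilon\le0$, which contradicts the heat equation.

The minimizer therefore satisfies $(1-A^2)m^2=A^2b$. It is the image of $gw_*$ with $g=-m/A$, and $g^2(1-A^2)=b\le R^2$. Thus

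$$\min_{|g|\le\nu R}f(gw_*)\le\min_DF+\varepsilon R^2 .$$

Letting $\varepsilon\to0$ proves the lemma. ∎

For the example in Section 3.1,

$$F=6+e^{(1-b)/2}\sin m-\tfrac12e^{2(1-b)}\sin2m .$$

Both partial derivatives vanish at $(m,b)=(0,1)$, as claimed.

### A.2 Search for the length (Lemma 2)

Approximation in a logarithmic variable is a standard device for functions analytic in a sector (Stenger, 1993). For $|g|\le\epsilon/(4\Phi)$, take $\hat\psi=f(0)$. Replacing $w$ by $-w$ handles negative $g$. It remains to treat $g=e^\tau$ with $\tau\in[\log(\epsilon/(4\Phi)),\log(\nu R)]$, an interval of length $\Lambda+\log4$.

Write $z^\top\bar w=v(k+\xi)$ with $v>0$. Then $v\le1$, $v|k|\le1$ and $|k|\le\nu$. We have

$$H(\tau):=f(e^\tau\bar w)-\varphi(0)=\int\big(\varphi(vr)-\varphi(0)\big)\,e^{-\tau}\gamma(re^{-\tau}-k)\,dr .$$

The integral converges locally uniformly on $|\operatorname{Im}\tau|<\pi/4$, so $H$ is holomorphic there.

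Let $\tau=t+i\theta$ with $|\theta|\le\theta_0:=\min\{1/2,\sqrt\Lambda/\nu\}$. Then $\cos2\theta\ge1/2$. Put $y_0=k\cos\theta/\cos2\theta$, so that $|y_0|\le2|k|$. For real $y$,

$$\operatorname{Re}(ye^{-i\theta}-k)^2=\cos2\theta\,(y-y_0)^2-\frac{k^2\sin^2\theta}{\cos2\theta}\ge\tfrac12(y-y_0)^2-2\Lambda .$$

Substituting $r=e^ty$ gives

$$|H(\tau)|\le\Phi ve^{t+\Lambda}\int|y|\,\frac{e^{-(y-y_0)^2/4}}{\sqrt{2\pi}}\,dy\le\Phi ve^{t+\Lambda}\sqrt2\,(2|k|+\sqrt2)\le5\Phi e^{t+\Lambda}.$$

For real $t\le\log(\nu R)$, Cauchy's estimate on the disc of radius $\theta_0$ yields

$$|H^{(n)}(t)|/n!\le9\epsilon e^{2\Lambda}\theta_0^{-n}.$$

Split the interval into $O(\Lambda/\theta_0)$ pieces of length at most $\theta_0/2$. On each piece, interpolate at $n=\lceil3\Lambda\rceil+6$ distinct nodes. The Lagrange remainder is at most $9\epsilon e^{2\Lambda}2^{-n}\le\epsilon/4$ on the whole closed piece. The total number of nodes is $O(\Lambda^2/\theta_0)=O(\Lambda^2+\nu\Lambda^{3/2})$. ∎

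### A.3 Combined convergence guarantee (Theorem 1)

Let $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)\le e^{-2/\sqrt\kappa}$. The solution of $Sw=-u$ is $Aw_*$. The conjugate gradient bound (Saad, 2003, §6.11) states that $\|w-Aw_*\|_S\le2\varrho^T\|Aw_*\|_S$. Hence

$$\Delta:=\|\bar w-w_*\|_S\le2\|w/A-w_*\|_S\le4\varrho^T .$$

(a) The choice of $T$ gives $\Phi\nu R\Delta\le\epsilon/2$. Lemma 2, the Lipschitz property and Lemma 1 give, in turn,

$$f(\hat w)\le\min_{|g|\le\nu R}f(g\bar w)+\frac\epsilon2\le\min_{|g|\le\nu R}f(gw_*)+\epsilon\le\min_{\|\tilde w\|_S\le R}f(\tilde w)+\epsilon .$$

Minimizing $\hat\psi$ requires no further queries.

(b) Choose $T$ so that $\Delta\le\min\{1,\epsilon/(6\zeta R)\}$. Then $a(w)=1-\Delta^2/2\ge1/2$. The function $\partial_gf(w,\cdot)$ is $\zeta$-Lipschitz. So $O(\log(2+\zeta R/\epsilon))$ bisection steps give $|g|\le R$ with $|\bar w^\top\nabla f(g\bar w)|\le\epsilon/4$.

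By Assumption 2, $\nabla f(gw_*)=\mathbb E[\varphi'(gz^\top w_*)z]=\lambda Sw_*$ for some scalar $\lambda$. Smoothness gives

$$|\lambda|\,a(w)=|\bar w^\top\nabla f(gw_*)|\le\epsilon/4+\zeta R\Delta .$$

Therefore $\|\nabla f(\hat w)\|_{S^{-1}}\le|\lambda|+\zeta R\Delta\le\epsilon/2+3\zeta R\Delta\le\epsilon$. ∎

### A.4 Lower bounds (Theorem 2)

It suffices to prove the two terms separately. Suppose the method makes at most $n$ queries, and fix $u=-e_1/2$.

**The direction.** We use a resisting oracle, following Nemirovski (1992). Let $d=2n+3$ and $W=(\varrho^{|i-j|})_{i,j\le d}$. This is the covariance matrix of a first-order autoregressive process, so $W^{-1}$ is tridiagonal. Its spectrum lies in the range of its symbol $(1-\varrho^2)/|1-\varrho e^{i\theta}|^2$, which is $[\kappa^{-1/2},\kappa^{1/2}]$.

We will take $S=OW^{-1}O^\top$, where $O$ is orthogonal with columns $q_1=e_1,q_2,\dots,q_d$. For every such $O$,

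$$A=1/2,\qquad q_j^\top w_*=\varrho^{j-1},\qquad\|q_j\|_{S^{-1}}=1 .$$

Let $g_*>0$ minimize $\mathbb E\log(1+e^{gX})$ for $X\sim N(-1/2,3/4)$, and set $\varphi(r)=g_*^{-1}\log(1+e^{g_*r})$. By Lemma 1, $w_*$ minimizes $f$.

Restrict $f$ to any two-dimensional subspace containing $w_*$, and use an $S$-orthonormal basis that starts with $w_*$. The restriction is always the same coercive function with bounded, positive definite Hessian. Hence $\zeta$ is an absolute constant, and one fixed interval brackets the optimal length in every direction. Moreover, with $\Delta=\min\{1,\|v-w_*\|_S\}$ and an absolute constant $c>0$,

$$f(v)-f(w_*)\ge c\Delta^2,\qquad\|\nabla f(v)\|_{S^{-1}}\ge c\Delta .$$

We choose the columns of $O$ as the method runs. Before query $j$, the columns $q_1,\dots,q_{2j-1}$ are fixed. Choose $q_{2j}$ so that the query $v_j$ lies in the span of $q_1,\dots,q_{2j}$, and then choose $q_{2j+1}$. By tridiagonality, these columns determine $Sv_j$. They therefore also determine $f(v_j)$ and $\nabla f(v_j)$.

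Treat the output $v$ as query $n+1$. Then $q_{2n+3}^\top v=0$, so

$$\|v-w_*\|_S\ge|q_{2n+3}^\top(v-w_*)|=\varrho^{2n+2}.$$

Either guarantee now forces $\epsilon\ge c\varrho^{4n+4}$. Since $\log(1/\varrho)\le4/\sqrt\kappa$ for $\kappa\geq4$, we obtain $n=\Omega(\sqrt\kappa\log(1/\epsilon))$.

**The length.** We use a dimension count of the kind behind Bernstein widths (Pinkus, 1985). Take $d=2$, $S=I$ and $N=\lfloor\log(1/\epsilon)/11\rfloor\ge1$. The real trigonometric polynomials

$$h(\tau)=\sum_{|j|\le N^2}h_je^{i\omega_j\tau},\qquad\omega_j=2\pi j/N,$$

form a space of dimension $2N^2+1$. Set $\varphi_h(r)=|r|\,h(\log|r|)$ and $\varphi_h(0)=0$.

Suppose $\|h\|_\infty+\|h'\|_\infty=1$. Then $\varphi_h$ is $1$-Lipschitz. Also $1\le(1+2\pi N)\sum_j|h_j|$, so $\max_j|h_j|\ge1/(22N^3)$. Since $z^\top e_2$ is standard normal, the risk of $\varphi_h$ at $e^\tau e_2$ is

$$e^\tau\sum_jh_jm_je^{i\omega_j\tau},\qquad m_j=\mathbb E|\xi|^{1+i\omega_j}=\frac{2^{(1+i\omega_j)/2}}{\sqrt\pi}\,\Gamma(1+i\omega_j/2).$$

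From $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)\ge e^{-\pi|y|}$ and $|\omega_j|\le2\pi N$, we get $|m_j|\ge e^{-5N}/2$. The supremum of a trigonometric polynomial over one period bounds each of its coefficients. Hence, for some $\tau\in[-N,0]$, this risk has absolute value at least

$$e^{-6N}/(44N^3)\ge3e^{-11N}\ge3\epsilon .$$

Next we make the loss smooth and bounded. Let $M=2/\epsilon$. Clip the argument of $\varphi_h$ to $[-M,M]$, and convolve the resulting function with a fixed smooth probability density supported in $[-1/M,1/M]$. Call the result $\hat\varphi_h$. It depends linearly on $h$. For normalized $h$ it is $1$-Lipschitz and bounded by $M$, and

$$|\hat\varphi_h(r)-\varphi_h(r)|\le(|r|-M)_++1/M\le(r^2+1)/M .$$

On the unit ball the two risks thus differ by at most $\epsilon$.

Now run the method on the constant loss $M$. By Stein's lemma, the gradient at $v$ lies in the span of $u$ and $\Sigma v$. Requiring the loss $M+\hat\varphi_h$ to give the same answers therefore imposes at most $3n$ homogeneous linear conditions on $h$. One more condition makes the risk of the output equal to $M$.

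If $3n<2N^2$, some normalized $h$ satisfies all these conditions, and so does $-h$. For one of the two non-negative losses $M\pm\hat\varphi_h$, the minimum over the unit ball is at most $M-2\epsilon$, so the method fails. Hence $n\ge2N^2/3$. ∎

## B ANALYSIS FOR CONSTANT STEPSIZES

### B.1 Examples (Proposition 1)

(1) These laws are elliptical, so their conditional means are given by linear regression. Since $\Sigma w_*=(1-A^2)Sw_*$ and $u=-ASw_*$,

$$\mathbb E[z\mid z^\top w_*]=u+(z^\top w_*+A)Sw_*=(z^\top w_*)Sw_* .$$

Let $\Psi$ be the distribution function of the standardized one-dimensional marginal, and let $v=\sqrt{1-A^2a^2}$. Then $P(a,s)=\Psi((s+Aa)/v)$, and

$$P_s=\Psi'/v,\qquad P_a=(A+A^2as)\Psi'/v^3 .$$

With $K=A^2a/v^2$ we get $Q=A\Psi'/v^3>0$. The required decay follows from $\Psi'(t)=O(|t|^{-3})$ and $\Psi''(t)=O(|t|^{-4})$.

(2) Stein's lemma gives $u=-\mathbb E[\ell'(\xi)]S\beta$, so $w_*=\beta$. Assumption 2 follows from $\mathbb E[x\mid x^\top\beta,y]=(x^\top\beta)S\beta$.

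Let $U_a\ell(s)=\mathbb E\,\ell(as+\sqrt{1-a^2}\,\xi)$. Since $\ell$ is odd and $|\ell|<1$, we have $P_s=\gamma\,(1-U_a\ell)>0$. Stein's lemma also gives $\partial_aU_a\ell=sU_a\ell'-aU_a\ell''$. Hence $P_{as}=\partial_s(\gamma\,U_a\ell')$, and

$$P_a=\gamma\,U_a\ell'>0,\qquad P_{aa}=\gamma\,(sU_a\ell''-aU_a\ell''').$$

These formulas extend continuously to $a=\pm1$, and all the required derivatives have Gaussian decay. Take $K=0$. ∎

### B.2 Global characterization (Lemma 3)

We may assume that $\Omega_\delta$ is non-empty, so $\varphi$ is not constant.

**Derivatives.** For $g>0$, Fubini's theorem gives

$$G(a,g)=\varphi(0)+\int\big(\mathbf 1_{r\ge0}-P(a,r/g)\big)\varphi'(r)\,dr .$$

Write $I[h]=\int h(a,r/g)\varphi'(r)\,dr$. Assumption 3 justifies differentiating twice under the integral:

$$G_a=-I[P_a],\qquad gG_g=I[sP_s],$$

$$G_{aa}=-I[P_{aa}],\qquad gG_{ag}=I[sP_{as}],\qquad g^2G_{gg}=-I[2sP_s+s^2P_{ss}].$$

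Each right-hand side is at most $2C_0\min\{\pi\Phi g,\ \sup\varphi\}$ in absolute value.

**Range of the length.** Since $|G-\varphi(0)|\le\Phi g$, we have $g\ge g_-:=\delta/\Phi$ on $\Omega_\delta$.

If $\varphi$ is unbounded, then $G\ge\varphi(g)\min_a(1-P(a,1))\to\infty$ as $g\to\infty$. In that case $g\le g_+$ on $\Omega_\delta$ for some finite $g_+$. If $\varphi$ is bounded, set $g_+=\infty$.

In both cases, all first and second derivatives of $G$ are bounded by a constant $B$ on

$$J=\{(a,g):|a|\le1,\ g_-/2\le g\le2g_+\}.$$

**The dichotomy.** The definition of $Q$ gives

$$-G_a=I[Q]+K(a)\,gG_g .$$

Choose $r_0>0$ with $\varphi(r_0)>\varphi(-r_0)$. Since $\varphi'\ge0$, for all $g\ge g_-$ we have

$$I[Q]\ge\big(\varphi(r_0)-\varphi(-r_0)\big)\min_{|a|\le1,\ |s|\le r_0/g_-}Q=:2c_1>0 .$$

Suppose that $-G_a<c_1$ at a point of $\Omega_\delta$. Then $\|K\|_\infty|gG_g|>c_1$. We claim this forces $g\le g_1$ for a constant $g_1$.

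For unbounded $\varphi$, take $g_1=g_+$. For bounded $\varphi$, the derivative $\varphi'$ is integrable and $|sP_s|\le C\min\{|s|,1\}$. Dominated convergence then gives $gG_g\to0$ as $g\to\infty$, uniformly in $a$, which proves the claim.

Hence $|G_g|\ge c_1/(g_1\|K\|_\infty)$ at every such point. ∎

### B.3 Convergence proof (Theorem 3)

Set

$$\bar\eta=\min\Big\{\frac1{16B},\ \frac{g_-}{2B},\ \frac1{2\varphi(0)}\Big\}.$$

We first allow any directional stepsizes $\eta_t>0$ such that $h_t:=\eta_t/\|w_t\|_S^2\le\bar\eta/L$.

**One step.** Suppose $(a_t,g_t)\in\Omega_\delta$. Define

$$c_t=-G_a(a_t,g_t),\qquad e_t=G_g(a_t,g_t),\qquad d_t=S(w_*-a_t\bar w_t),\qquad D_t=\|d_t\|^2 .$$

Then $\mu(1-a_t^2)\le D_t\le L(1-a_t^2)$. By (2), $w_{t+1}=\|w_t\|_S(\bar w_t+p)$ with $p=h_tc_td_t$, and

$$\|p\|_S^2\le Lh_t^2c_t^2D_t\le1/256 .$$

For $v\ne0$, decompose $p=p_1\bar v+p_\perp$ orthogonally in the $S$-inner product. Direct differentiation gives

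$$\nabla^2a(v)[p,p]=-\frac{2p_1\,w_*^\top Sp_\perp+a(v)\|p_\perp\|_S^2}{\|v\|_S^2}.$$

This is at most $2\|p\|_S^2/\|v\|_S^2$ in absolute value. Let $\alpha(\theta)=a(\bar w_t+\theta p)$ for $\theta\in[0,1]$. Since $\|\bar w_t+\theta p\|_S\ge1/2$,

$$\alpha'(0)=h_tc_tD_t,\qquad|\alpha'|\le2\|p\|_S,\qquad|\alpha''|\le8\|p\|_S^2 .$$

Taylor's theorem and $Lh_t|c_t|\le1/16$ yield

$$|a_{t+1}-a_t-h_tc_tD_t|\le\tfrac12h_t|c_t|D_t. \tag{6}$$

**Descent.** Let $\chi(\theta)=G(\alpha(\theta),g_t-\theta\eta_ge_t)$. This path stays in $J$, because $\eta_g|e_t|\le g_-/2$. We have $\chi'(0)=-h_tc_t^2D_t-\eta_ge_t^2$ and

$$|\chi''|\le B(|\alpha'|+\eta_g|e_t|)^2+B|\alpha''|\le16B\|p\|_S^2+2B\eta_g^2e_t^2 .$$

Consequently,

$$f(\tilde w_{t+1})\le f(\tilde w_t)-\tfrac12h_tc_t^2D_t-\tfrac12\eta_ge_t^2. \tag{7}$$

By induction, all iterates lie in $\Omega_\delta$.

Call step $t$ *good* if $c_t\ge c_0$, and *bad* otherwise. By Lemma 3, a bad step has $|e_t|\ge c_0$. Since $0\le f(\tilde w_t)\le\varphi(0)$, inequality (7) allows at most $N=2\varphi(0)/(\eta_gc_0^2)$ bad steps.

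**Directional convergence.** If $a_t=1$, the direction never moves again. Otherwise write $a_{t+1}=a_t+\omega_t(1-a_t^2)$. By (6), $|\omega_t|\le3/32$ at every step, and $\omega_t\ge c_0\mu h_t/2$ at good steps. In particular $a_{t+1}>-1$, and

$$\frac{\Theta_{t+1}}{\Theta_t}=1-\frac{2\omega_t}{1+\omega_t(1-a_t)} .$$

At a good step this ratio is at most $1-\omega_t\le e^{-c_0\mu h_t/2}$. At a bad step it is at most $16/13\le2e^{-c_0\mu h_t/2}$, where we used $c_0\le B$. Therefore

$$\Theta_t\le2^N\Theta_0\exp\Big(-\frac{c_0\mu}2\sum_{j<t}h_j\Big). \tag{8}$$

Taking $h_t=\bar\eta/L$ gives the exponent $-ct/\kappa$.

**Constant stepsize.** We use the norm identity for scale-invariant objectives, as in Arora et al. (2019) and Cai et al. (2019). Since $\nabla_wf\perp w$,

$$\|w_{t+1}\|^2=\|w_t\|^2+\eta h_tc_t^2D_t .$$

The norm is non-decreasing, so $h_t\le\eta/(\mu\|w_0\|^2)\le\bar\eta/L$ and the analysis above applies. Summing (7) gives

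$$\|w_t\|^2\le\|w_0\|^2+2\eta\varphi(0)\le2\|w_0\|^2 .$$

Thus $h_t\ge\eta/(2L\|w_0\|^2)$, and (8) gives the stated bound on $\Theta_t$. The bound on $\mathcal E$ follows from (4) and $1-a_t\le2\Theta_t$.

**Convex losses.** A non-constant convex $\varphi$ is unbounded, so $J$ is compact. The function $\psi=G(1,\cdot)$ satisfies

$$\psi''(g)=g^{-3}\int r^2P_s(1,r/g)\,d\varphi'(r).$$

This is positive unless the measure $d\varphi'$ is supported at $0$. In that case $\varphi$ is affine, non-negative and non-decreasing on $(-\infty,0]$, hence constant there. Then $\varphi\ge\varphi(0)$ everywhere, which contradicts $\delta>0$.

So $\psi''\ge c_2>0$ on $[g_-/2,2g_+]$. Since $|e_t-\psi'(g_t)|\le2B\Theta_t$, the mean value theorem gives

$$|e_{t+1}|\le(1-\eta_gc_2)|e_t|+2B(\Theta_t+\Theta_{t+1}).$$

Hence $e_t$ decays geometrically, and by (3) so does the gradient. ∎

## C GRADIENT DESCENT AND WEIGHT NORMALIZATION

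We prove Theorem 4. The idea is that, on the optimal ray, the gradient is parallel to $Sw_*$ and not to $w_*$. BN removes this vector from its directional update. GD and WN do not, so it keeps pushing them off the ray.

Below, the positive constants $c,C$ may depend on the instance, the start and the stepsizes, but not on time.

**Gradient estimates.** Let $p$ be the density of $N(-Aa,v^2)$, where $v^2=1-A^2a^2$. Since $\varphi'$ is even, Appendix B.2 gives

$$G_g=-\frac1{g^2}\int_0^\infty r\,\big[p(-r/g)-p(r/g)\big]\varphi'(r)\,dr,$$

where

$$p(-s)-p(s)=\frac{2}{\sqrt{2\pi}\,v}\,e^{-(s^2+A^2a^2)/(2v^2)}\sinh\frac{Aas}{v^2}.$$

Thus $G_g$ has the sign of $-a$. The derivative $\partial_gf(w,g)$ is even in $g$ and equals $-Aa/4$ at $g=0$, so it has no root when $a\ne0$. It also follows that $G<\varphi(0)$ for $a,g>0$, which proves the last claim of the theorem.

We have $|p(-s)-p(s)|\le Cs$ for all $s\ge0$. For $a\ge1/2$, the difference is at least $cs$ on any bounded range of $s\geq0$. Hence $|G_g|\le Cg^{-3}$ always, and $G_g\le-cg^{-3}$ when $a\ge1/2$ and $g$ is bounded away from zero. Appendix B.2 also gives $|G_a|\le C$.

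From now on, let $r=\|\tilde w\|$, which is comparable to $\|\tilde w\|_S$. By (3) and the Lipschitz property,

$$\|\nabla f\|\le C\min\{1,r^{-1}\},\qquad|\tilde w^\top\nabla f|\le C\min\{r,r^{-2}\}. \tag{9}$$

**Growth of the norms.** For GD, (9) gives $r_{t+1}^2\le r_t^2+C\min\{1,r_t^{-2}\}$. For WN we have $r_t=|g_t|$, and (9) gives

$$r_{t+1}\le r_t+C\min\{1,r_t^{-3}\},\qquad\|w_t\|^2\le\|w_{t+1}\|^2\le\|w_t\|^2+C\|w_t\|^{-2}.$$

In each case the fourth power grows by at most a constant per step. So for $t\ge1$,

$$r_t\le Ct^{1/4},\qquad\text{and for WN also}\qquad\|w_t\|\le Ct^{1/4}. \tag{10}$$

We may assume that $\mathcal E(\tilde w_t)\to0$, since otherwise the claim is immediate. Then eventually $\tilde w_t\neq0$ and $a(\tilde w_t)\ge1/2$, so $\tilde w_t^\top\nabla f(\tilde w_t)<0$. From that time on, $r_t$ increases and is therefore bounded away from zero. For WN, $g_t$ also keeps its sign. By the symmetry $(w,g)\mapsto(-w,-g)$, we may take it to be positive.

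**Drift off the ray.** Let $n$ be the component of $Sw_*$ orthogonal to $w_*$ in the Euclidean inner product. Since $u$ is not an eigenvector of $S$, we have $n\ne0$. Moreover, $n^\top w_*=0$ and $n^\top Sw_*=\|n\|^2$.

Put $\theta_t=\big\|\tilde w_t/\|\tilde w_t\|_S-w_*\big\|_S$. By (4), $\theta_t^2\asymp\mathcal E(\tilde w_t)$. For large $t$, formula (3) and the estimates above give

$$-n^\top\nabla f(\tilde w_t)\ge cr_t^{-3}-C\theta_t/r_t. \tag{11}$$

Let $v_t=\tilde w_t/r_t$. Since $|n^\top v_t|\le C\theta_t$ and $\|\nabla f\|\le C/r_t$, the bound (11) also holds with $(I-v_tv_t^\top)\nabla f$ in place of $\nabla f$.

Take $T$ large and $\varepsilon>0$ a small constant. Suppose that $\theta_t\le\varepsilon T^{-1/2}$ for all $t\in[T,2T]$. By (10), $\theta_tr_t^2\le C\varepsilon$, so the right-hand side of (11) is at least $cr_t^{-3}/2$.

Set $y_t=n^\top\tilde w_t$ for GD and $y_t=n^\top w_t$ for WN. The increment $y_{t+1}-y_t$ is at least $cr_t^{-3}$ for GD, and at least $cr_t^{-2}/\|w_t\|$ for WN. By (10), both are at least $cT^{-3/4}$. Summing gives

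$$y_{2T}-y_T\ge cT^{1/4}.$$

On the other hand, $|y_t|\le CT^{1/4}\theta_t\le C\varepsilon T^{-1/4}$ on $[T,2T]$. For large $T$ this is a contradiction.

Hence, for every large $T$, some $t\in[T,2T]$ has $\mathcal E(\tilde w_t)\ge c/T$. Decreasing $c$ gives the theorem for all $T\ge1$. ∎
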